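# Sharp Stability of Kirszbraun Extension Operators and Countable Families of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how continuously a Kirszbraun extension can depend on the mapping being extended, in the uniform norm. Consider nonexpansive mappings on an arbitrary subset of a Hilbert space, each with range in a ball of radius $R$. A single operator gives nonexpansive extensions and turns a distance $\delta$ into at most $\sqrt{\delta^2+2R\delta}$. In dimension at least three this bound is best possible for all $R$ and $\delta$. If the extensions may be $K$-Lipschitz, the optimal worst-case bound in infinite dimensions has order $\delta+\sqrt{R\delta/K}$, so no value of $K$ guarantees Lipschitz dependence. In $\mathbf R^n$, for fixed $K>1$ and $\delta\le R$, it has order $\min\{\sqrt{R\delta},\sqrt n\,\delta\}$. We also show that, for a bounded open set in dimension at least three, all nonexpansive families with summable differences extend to such families on the whole space exactly when the closure of the set is convex.

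**Keywords:** countable families of nonexpansive mappings, Kirszbraun's theorem, extension operators, modulus of continuity, Markov type

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $D$ is a nonempty subset of $H$, not necessarily convex. We write $\mathcal N(D)$ for the set of nonexpansive mappings $T:D\to H$, and $\mathcal N_R(D)$ for those whose range lies in some closed ball of radius $R$. Put $\|T\|_D=\sup_{a\in D}\|Ta\|$.

In 2007, Aoyama, Kimura, Takahashi and Toyoda [1] introduced the following condition on a sequence $\{T_n\}$ of mappings:

$$\sum_{n=1}^\infty\|T_{n+1}-T_n\|_B<\infty\quad\text{for every bounded subset }B\text{ of the domain.}\tag{1}$$

In 2009, Inchan [12] used it to study the scheme

$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in H,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nu_n,\end{cases}\tag{2}$$

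where $F$ is a monotone bifunction, $f$ is a contraction and $A$ is strongly positive. The point $u_n$ may lie anywhere, so (2) requires mappings defined on all of $H$ that satisfy (1) there.

If the $T_n$ are given on a closed convex set, composing them with the metric projection preserves (1). On any other set, each $T_n$ has a nonexpansive extension by Kirszbraun's theorem [13]. That theorem does not say whether nearby mappings have nearby extensions, and this is the question we study.

For $K\ge1$, a *$K$-extension operator* on a class of mappings is any rule $E$ assigning to each member $T$ a $K$-Lipschitz extension $ET:H\to H$. For $R,\delta>0$, the best modulus of continuity that can be guaranteed is

$$\omega_K(R,\delta)=\sup_D\ \inf_E\ \sup\{\|ES-ET\|_H:\ S,T\in\mathcal N_R(D),\ \|S-T\|_D\le\delta\},\tag{3}$$

where $E$ runs over the $K$-extension operators on $\mathcal N_R(D)$. For real-valued functions the analogous quantity is $\delta$, by McShane's formula $\inf_{a\in D}(Ta+\|x-a\|)$.

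For Hilbert-valued mappings, Kopecká [14] obtained a continuous extension operator that preserves every Lipschitz constant. Kopecká and Reich [15] treated continuous operators that also preserve the closed convex hull of the range. Espínola and Nicolae [11] studied such selections in metric spaces.

In 2021, Ciosmak [7] (see also [8]) solved a one-sided problem. If a nonexpansive $\tilde S$ is already given on a larger set and $\|\tilde S-T\|_D\le\delta$, then $T$ has a nonexpansive extension within $\sqrt{\delta^2+2\delta d}$ of $\tilde S$. Here $d$ is the supremum of the distances between values of $\tilde S$ on the two sets, and the rate is sharp. The extension of $T$ depends on $\tilde S$, so this result does not give an operator.

On the other hand, Reich and Simons [18] proved Kirszbraun's theorem by convex duality. Constructive extensions were then given by Bauschke and Wang [5] and by Azagra, Le Gruyer and Mudarra [3]. To our knowledge, the optimal modulus (3) has not been determined before.

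In Section 3 we prove that

$$\omega_1(R,\delta)=\sqrt{\delta^2+2R\delta}\qquad(\dim H\ge3),$$

$$\omega_K(R,\delta)\asymp\delta+\sqrt{R\delta/K}\qquad(\dim H=\infty,\ K\ge1),$$

$$\omega_K(R,\delta)\asymp_K\min\{\sqrt{R\delta},\sqrt n\,\delta\}\qquad(H=\mathbf R^n,\ K>1,\ \delta\le R).$$

The implied constants are absolute in the second line and depend only on $K$ in the third.

The operator attaining the first value is that of [3], written in a variational form. What is new is its stability estimate and the optimality of that estimate. The lower bounds for $K>1$ are of a different nature, because they cannot be detected by two mappings or by a sequence of mappings. We obtain them from a family indexed by a covering of a graph of large girth. We then give a Hölder version of the theorems of [14, 15], and decide when (1) survives extension.

## 2 Preliminary Notes

We shall need the following known facts.

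**Lemma 2.1** [13] *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

In particular, $\mathcal N(D)=\mathcal N_R(D)$ if $D$ lies in a ball of radius $R$. We also use a standard consequence of strict convexity: if $T:H\to H$ is nonexpansive and $\|Ta-Tb\|=\|a-b\|$, then $T$ is affine on $[a,b]$.

**Lemma 2.2** (cf. [17]) *Let $u_1,\dots,u_m\in H$ and $\rho_1,\dots,\rho_m\ge0$. Suppose that*

$$\sum_{i,j}\lambda_i\lambda_j\|u_i-u_j\|^2\le2\sum_i\lambda_i\rho_i^2$$

*for every probability vector $\lambda$. Then some $u\in H$ satisfies $\|u-u_i\|\le\rho_i$ for all $i$.*

This follows by applying the minimax theorem to $\sum_i\lambda_i(\|u-u_i\|^2-\rho_i^2)$, with $u$ in the convex hull of the $u_i$.

**Lemma 2.3** [4] *Let $(Z_j)$ be a stationary reversible Markov chain on a finite set $Z$, and let $\Gamma:Z\to H$. For every positive integer $t$,*

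$$\mathbb E\|\Gamma(Z_t)-\Gamma(Z_0)\|^2\le t\,\mathbb E\|\Gamma(Z_1)-\Gamma(Z_0)\|^2.$$

**Lemma 2.4** [10] *There are finite $3$-regular graphs of arbitrarily large girth.*

**Lemma 2.5** (Local lemma, see [9]) *Consider finitely many events, each of probability at most $p$ and each determined by some of a family of independent random variables. Suppose that each event shares variables with at most $M$ of the events, itself included. If $epM\le1$, then with positive probability none of the events occurs.*

Let $\mathcal P$ be the set of finitely supported probability measures on $D$. For $\mu\in\mathcal P$ and $T:D\to H$, put

$$\mu T=\int T\,d\mu,\qquad\|T\|_\mu^2=\int\|T\|^2d\mu,\qquad V_\mu(T)=\|T-\mu T\|_\mu^2.$$

Then

$$\|T-v\|_\mu^2=V_\mu(T)+\|\mu T-v\|^2\quad(v\in H),\qquad V_\mu(T)=\tfrac12\iint\|Ta-Tb\|^2d\mu\,d\mu.\tag{4}$$

Hence $V_\mu(T)\le V_\mu(I)$ for $T\in\mathcal N(D)$, and $V_\mu(T)\le R^2$ for $T\in\mathcal N_R(D)$.

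## 3 Main Results

We begin with the operator. For $T\in\mathcal N(D)$, $L\ge1$ and $x,y\in H$, define

$$\Phi(\mu)=V_\mu(T)+2\langle y,\mu T\rangle-L^2\big(V_\mu(I)+2\|x-\mu I\|^2\big),\qquad U=U_T(x,y)=\sup_{\mu\in\mathcal P}\Phi(\mu).$$

**Lemma 3.1** *The number $U$ is finite. There are $u=u_T(x,y)$ and $p$ in $H$ such that $\mu_kT\to u$ and $\mu_kI\to p$ along every maximizing sequence $\{\mu_k\}$. Moreover:*

*(i) $\Phi(\nu)+\|\nu T-u\|^2+L^2\|\nu I-p\|^2\le U$ for all $\nu\in\mathcal P$;*

*(ii) $\|u_T(x,y)-u_T(x',y')\|\le L\|x-x'\|+\|y-y'\|$, and $\nabla_yU_T=2u_T$;*

*(iii) $u_T(a,0)=Ta$ for $a\in D$;*

*(iv) if $L>1$ and $d=\operatorname{dist}(x,D)$, then $m=\limsup_k\|I-x\|_{\mu_k}$ is finite and*

$$(L^2-1)m^2\le2\|y\|(m+d)+2L^2d^2.$$

**Proof.** By (4), $\Phi(\mu)$ is an affine function of $\mu$ minus $\|\mu T\|^2+L^2\|\mu I\|^2$. Thus, for $0<s<1$,

$$\Phi((1-s)\mu+s\nu)=(1-s)\Phi(\mu)+s\Phi(\nu)+s(1-s)\big(\|\mu T-\nu T\|^2+L^2\|\mu I-\nu I\|^2\big).$$

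Suppose $U<\infty$. Taking $s=\frac12$ shows that $(\mu_kT,\mu_kI)$ is Cauchy and that its limit does not depend on the maximizing sequence. Taking $\mu=\mu_k$, letting $k\to\infty$, dividing by $s$ and letting $s\to0$ gives (i).

For $y=0$ we have $\Phi\le0$, so $U<\infty$. Statement (i) for $y=0$ then shows that $U<\infty$ for every $y$. If $x=a\in D$ and $y=0$, the Dirac measure $\delta_a$ is a maximizer, which proves (iii).

Let primes refer to the data $(x',y')$. Then

$$\Phi(\mu)-\Phi'(\mu)=4L^2\langle x-x',\mu I\rangle+2\langle y-y',\mu T\rangle+\text{const}.$$

Insert a maximizing sequence of each problem into (i) for the other problem, and add. This gives

$$\|u-u'\|^2+L^2\|p-p'\|^2\le2L^2\langle x-x',p-p'\rangle+\langle y-y',u-u'\rangle.$$

Hence $\|u-u'\|^2\le L^2\|x-x'\|^2+\|y-y'\|\,\|u-u'\|$, which implies the first part of (ii). The function $U_T(x,\cdot)$ is convex and has the continuous subgradient $2u_T(x,\cdot)$, so the second part follows.

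Finally, let $a\in D$ and $m_k=\|I-x\|_{\mu_k}$. Since $\|\mu_kT-Ta\|\le m_k+\|x-a\|$, formula (4) gives

$$\Phi(\mu_k)-\Phi(\delta_a)\le-(L^2-1)m_k^2+2\|y\|(m_k+\|x-a\|)+2L^2\|x-a\|^2.$$

The left side has a nonnegative limit. Letting $\|x-a\|\to d$ proves (iv). ⋄

Define $E_LT(x)=u_T(x,0)$. This is an $L$-Lipschitz extension of $T$ with values in $\overline{\operatorname{conv}}\,T(D)$. Expanding the convex envelope in the formula of [3] yields the same mapping, although we do not use this fact.

**Theorem 3.2** *Let $S,T\in\mathcal N(D)$ with $\|S-T\|_D\le\delta$, and let $L\ge1$ and $x\in H$. Then*

$$\|E_LS(x)-E_LT(x)\|^2\le\delta^2+2\rho\delta\tag{5}$$

*in each of the following cases:*

*(a) $S,T\in\mathcal N_R(D)$ and $\rho=R$;*

*(b) $L>1$ and $\rho=\sqrt2\,L\operatorname{dist}(x,D)/\sqrt{L^2-1}$.*

*If $\dim H\ge3$, then $\omega_1(R,\delta)=\sqrt{\delta^2+2R\delta}$ for all $R,\delta>0$.*

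**Proof.** Take $y=0$. Let $\{\mu_k\}$ and $\{\nu_k\}$ be maximizing sequences for $S$ and $T$, and put $u=E_LS(x)$ and $v=E_LT(x)$. The upper limits of $V_{\mu_k}(S)$ and $V_{\nu_k}(T)$ are at most $\rho^2$. This follows from (4) in case (a) and from Lemma 3.1(iv) in case (b).

By Lemma 3.1(i), with the obvious notation,

$$\Phi_S(\nu_k)+\|\nu_kS-u\|^2\le\Phi_S(\mu_k)+o(1),\qquad\Phi_T(\mu_k)+\|\mu_kT-v\|^2\le\Phi_T(\nu_k)+o(1).$$

When these are added, all terms containing $L$ cancel. Using (4), we obtain

$$\|S-u\|_{\nu_k}^2+\|T-v\|_{\mu_k}^2\le V_{\mu_k}(S)+V_{\nu_k}(T)+o(1).$$

Passing to a subsequence and exchanging $S$ and $T$ if necessary, we may assume that $\|T-v\|_{\mu_k}^2\le V_{\mu_k}(S)+o(1)$. Then

$$V_{\mu_k}(S)+\|\mu_kS-v\|^2=\|S-v\|_{\mu_k}^2\le\Big(\sqrt{V_{\mu_k}(S)}+\delta\Big)^2+o(1).$$

Since $\mu_kS\to u$, this proves (5).

For the lower bound, take orthonormal vectors $e_1,e_2,e_3$. Put $D=\{\pm Re_1,\pm Re_2\}$, $w=\sqrt{\delta^2+2R\delta}\,e_3$ and $q=R/(R+\delta)$. Define

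$$S(\pm Re_1)=\pm Re_1,\qquad S(\pm Re_2)=q(w\pm Re_2),$$

$$T(\pm Re_2)=w\pm Re_2,\qquad T(\pm Re_1)=w+q(\pm Re_1-w).$$

Since $\|w\pm Re_i\|=R+\delta$ for $i=1,2$, we have $\|S-T\|_D=\delta$. All values of $S$ have norm $R$, and those at $\pm Re_2$ are orthogonal to those at $\pm Re_1$. Thus $S\in\mathcal N_R(D)$. The same argument applies to $T-w$.

The mapping $S$ preserves the distance between $\pm Re_1$, and $T$ preserves the distance between $\pm Re_2$. Hence all nonexpansive extensions satisfy $\tilde S0=0$ and $\tilde T0=w$. ⋄

The resolvent in the first line of (2) is firmly nonexpansive. A mapping $J$ is firmly nonexpansive exactly when $2J-I$ is nonexpansive, so Theorem 3.2 and its example give the following.

**Corollary 3.3** *Let $D$ lie in a ball of radius $R$. For firmly nonexpansive $J:D\to H$, the mapping $\hat J=\frac12(I+E_1(2J-I))$ is a firmly nonexpansive extension of $J$. If $\|J-J'\|_D\le\delta$, then $\|\hat J-\hat J'\|_H\le\sqrt{\delta^2+R\delta}$. When $\dim H\ge3$, no smaller bound is valid for all such $D$, whatever extensions are chosen.* ⋄

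Next, we allow the Lipschitz constant to increase. The lower bound uses three known ideas: $\mathbf Z_2$-coverings of graphs of large girth [2], Markov type on such graphs [16], and averaging along the path to the root of a tree [19].

Let $G$ be a $3$-regular graph with vertex set $W$. Colour its edges by $c$ with colours $1,\dots,N$, and by $c'$ with colours $1,\dots,t$. Define a $3$-regular graph on

$$Z=W\times\{0,1\}^N\times\{0,1\}^t$$

as follows. For each edge $e=vv'$ of $G$, join $(v,\xi,\eta)$ to $(v',\xi',\eta')$, where $\xi'$ is $\xi$ with coordinate $c(e)$ flipped and $\eta'$ is $\eta$ with coordinate $c'(e)$ flipped. The cubes carry the Euclidean norm, so squared distance is Hamming distance.

**Lemma 3.4** *Let $t\le g$ be positive integers with $4\mid g$, and let $N=2^{16}g$. Then $G$, $c$ and $c'$ can be chosen so that:*

*(i) every cycle in $Z$ contains two vertices with $\|\xi-\xi'\|^2>g/2$;*

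*(ii) if $\Gamma:Z\to H$ satisfies $\|\Gamma(z)-\eta(z)\|\le\sqrt t/12$ for all $z$, where $\mathbf R^t$ is regarded as a subspace of $H$, then $\|\Gamma(z)-\Gamma(z')\|\ge1/6$ for some edge $zz'$.*

**Proof.** Take $G$ finite and of girth greater than $g$, and choose all colours independently and uniformly.

Call a path of length $g$ in $G$ *bad* if at most $g/2$ colours of $c$ occur on it an odd number of times. On a bad path, at least $g/4$ edges repeat an earlier colour. So a given path is bad with probability at most $2^g(g/N)^{g/4}=8^{-g}$. Each path shares edges with at most $g^22^{g-1}$ paths of length $g$. By Lemma 2.5, we can choose $c$ with no bad path.

Following a cycle of $Z$ for $g$ steps gives a non-backtracking walk. Its projection to $G$ is non-backtracking too, and is therefore a path. This proves (i).

Now let $(Z_j)$ be the stationary simple random walk on $Z$. Project its first $t$ steps to $G$ and erase the backtracks. The result is a path of some length $\ell\le t$. Each step lengthens this path with probability at least $2/3$, so $\mathbb E\ell\ge t/3$.

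The expected number of colours of $c'$ occurring exactly once on a path of length $\ell\le t$ is $\ell(1-1/t)^{\ell-1}\ge\ell/3$. Hence $c'$ can be chosen so that

$$\mathbb E\|\eta(Z_t)-\eta(Z_0)\|^2\ge t/9.$$

For $\Gamma$ as in (ii), Minkowski's inequality and Lemma 2.3 give

$$\frac{\sqrt t}3\le\frac{\sqrt t}6+\sqrt t\,\max_{z\sim z'}\|\Gamma(z)-\Gamma(z')\|.$$

This proves (ii). ⋄

**Lemma 3.5** *There is an absolute constant $C_0$ with the following property. Let $k,r$ be positive integers with $\dim H\ge C_0k^4r$, and put $R_0=60k\sqrt r$. There are a finite set $D\subset H$ of diameter at most $2^{11}R_0$ and finitely many mappings $T_z\in\mathcal N(D)$ with $\|T_z\|_D\le R_0$ such that, for any choice of $k$-Lipschitz extensions $\tilde T_z$, some pair satisfies*

$$\|T_z-T_{z'}\|_D\le\frac2{\sqrt r},\qquad\|\tilde T_z-\tilde T_{z'}\|_H\ge\frac1{12}.$$

**Proof.** Put

$$t=R_0^2,\qquad\beta=\frac1{12k},\qquad\rho=\frac{2\sqrt t}\beta,\qquad g=16\rho^2,\qquad N=2^{16}g.$$

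Then $N=C_0k^4r$ for an absolute constant $C_0$. Take $Z$ from Lemma 3.4, and regard $\mathbf R^t\subset\mathbf R^N$ as subspaces of $H$.

Let $Q\subset\{0,1\}^N$ be maximal subject to $\beta\|a-a'\|\ge4\sqrt r$ for distinct $a,a'\in Q$. Put $D=\beta Q$. Its diameter is at most $\beta\sqrt N=2^{11}R_0$.

*Local smoothing.* For $a\in Q$, let $Z_a=\{z\in Z:\|\xi(z)-a\|\le2\rho\}$. The $\xi$-coordinates of two points of $Z_a$ are at Hamming distance at most $8\rho^2=g/2$. By Lemma 3.4(i), $Z_a$ induces a forest.

Choose a root in each component. Let $z^{(j)}$ be the $j$-th ancestor of $z$, a root being its own parent, and set

$$s_a(z)=\frac1r\sum_{j=0}^{r-1}\eta(z^{(j)}).$$

Outside $Z_a$, put $s_a(z)=\eta(z)$. Since $\|\eta(z)-\eta(z^{(j)})\|\le\sqrt j$, we have

$$\|s_a(z)\|\le\sqrt t,\qquad\|s_a(z)-\eta(z)\|\le\sqrt r.\tag{6}$$

If $z,z'\in Z_a$ are adjacent, then one of them, say $z'$, is the parent of the other. The sums telescope, and

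$$\|s_a(z)-s_a(z')\|=\frac1r\|\eta(z)-\eta(z^{(r)})\|\le\frac1{\sqrt r}.\tag{7}$$

*The mappings.* Let $\varphi$ be the continuous function equal to $1$ on $[0,\rho]$, equal to $0$ on $[2\rho,\infty)$, and affine in between. Define

$$\chi_a(z)=\varphi(\|\xi(z)-a\|),\qquad T_z(\beta a)=\chi_a(z)s_a(z).$$

Then $\|T_z\|_D\le R_0$. For distinct $a,a'\in Q$, (6) gives

$$\|T_z(\beta a)-T_z(\beta a')\|\le\frac{\sqrt t}\rho\|a-a'\|+2\sqrt r\le\beta\|a-a'\|.$$

So $T_z$ is nonexpansive.

Let $z,z'$ be adjacent. The quantity $\|\xi-a\|^2$ changes by one along this edge, and $h\mapsto\varphi(\sqrt h)$ has Lipschitz constant at most $1/(2\rho^2)$. If $\chi_a(z)$ and $\chi_a(z')$ are both positive, then (7) applies. Therefore

$$\|T_z-T_{z'}\|_D\le\frac{\sqrt t}{2\rho^2}+\frac1{\sqrt r}\le\frac2{\sqrt r}.$$

*The extensions.* Put $\Gamma(z)=\tilde T_z(\beta\xi(z))$. By the maximality of $Q$, for each $z$ there is $a\in Q$ with $\beta\|\xi(z)-a\|<4\sqrt r$. For this $a$ we have $\chi_a(z)=1$, so (6) yields

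$$\|\Gamma(z)-\eta(z)\|\le4k\sqrt r+\sqrt r\le\frac{\sqrt t}{12}.$$

By Lemma 3.4(ii), some edge $zz'$ satisfies

$$\frac16\le\|\Gamma(z)-\Gamma(z')\|\le k\beta+\|\tilde T_z-\tilde T_{z'}\|_H.$$

Since $k\beta=1/12$, the proof is complete. ⋄

**Theorem 3.6** *Let $n=\dim H\le\infty$, $K\ge1$ and $R,\delta>0$. For an absolute constant $c>0$,*

$$\max\left\{\delta,\ c\min\left\{\sqrt{\frac{R\delta}K},\ \frac{\sqrt n\,\delta}{K^2}\right\}\right\}\le\omega_K(R,\delta)\le\delta+4\sqrt{\frac{R\delta}K}.\tag{8}$$

*If $n<\infty$ and $K>1$, then for every $D$ there is a $K$-extension operator $E$ on $\mathcal N(D)$ with*

$$\|ES-ET\|_H\le C_K\sqrt n\,\|S-T\|_D,\tag{9}$$

*where $C_K$ depends only on $K$.*

**Proof.** *Lower bound.* Constant mappings show that $\omega_K(R,\delta)\ge\delta$. Put $k=\lceil K\rceil\le2K$ and

$$r=\left\lfloor\min\left\{\frac R{30k\delta},\ \frac n{C_0k^4}\right\}\right\rfloor.$$

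If $r=0$, the bound $\delta$ already implies the other lower bound in (8). Otherwise, rescale the domain and range in Lemma 3.5 by the factor $\delta\sqrt r/2$. The ranges then lie in a ball of radius $30kr\delta\le R$. We obtain $\omega_K(R,\delta)\ge\delta\sqrt r/24$, as required.

*Upper bound in (8).* For $K\le4$, use $E_1$ and Theorem 3.2(a). For $K>4$, fix $a_0\in D$, write $d(x)=\operatorname{dist}(x,D)$, and put

$$\chi(x)=\max\Big\{0,\ 1-\frac{Kd(x)}{4R}\Big\},\qquad ET(x)=(1-\chi(x))\,Ta_0+\chi(x)\,E_2T(x).$$

Since $\|E_2T(x)-Ta_0\|\le2R$, this extension has Lipschitz constant at most $2+K/2\le K$. Where $\chi(x)>0$, Theorem 3.2(b) applies with $\rho\le2d(x)\le8R/K$. This gives (8).

*Proof of (9).* We smooth in the variable $y$, in the manner of the Steiner point [6]. Put $L=(K+1)/2$, $\sigma=(K-1)/2$ and $s(x)=\sigma d(x)/\sqrt n$. Let $\zeta$ be a standard Gaussian vector in $\mathbf R^n$, and define

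$$ET(x)=\mathbb E\,u_T(x,s(x)\zeta).$$

By Lemma 3.1(ii) and (iii), $ET$ extends $T$ and has Lipschitz constant at most $L+\sigma=K$.

Let $\delta=\|S-T\|_D$. For every $\mu\in\mathcal P$ we have $|\sqrt{V_\mu(S)}-\sqrt{V_\mu(T)}|\le\delta$, and both square roots are at most $\|I-x\|_\mu$. Hence

$$|\Phi_S(\mu)-\Phi_T(\mu)|\le2\delta\big(\|I-x\|_\mu+\|y\|\big).$$

Applying Lemma 3.1(iv) to maximizing sequences for both mappings, we get

$$|U_S(x,y)-U_T(x,y)|\le2C\delta\,(d(x)+\|y\|),$$

with $C$ depending only on $L$.

Suppose $d(x)>0$, and write $s=s(x)$. For a unit vector $e$, Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\langle ES(x)-ET(x),e\rangle=\frac1{2s}\,\mathbb E\big[(U_S-U_T)(x,s\zeta)\,\langle\zeta,e\rangle\big]\le\frac{C\delta(1+\sigma)d(x)}s=\frac{C(1+\sigma)}\sigma\sqrt n\,\delta.$$

On $\overline D$ the difference is at most $\delta$, by continuity. This proves (9). ⋄

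Theorem 3.6 gives the second and third estimates stated in the Introduction. In infinite dimensions, one domain serves for all $K$.

**Corollary 3.7** *If $\dim H=\infty$, there is a bounded set $D\subset H$ such that, for every $K\ge1$, no $K$-extension operator on $\mathcal N_1(D)$ is Hölder continuous with an exponent greater than $1/2$.*

**Proof.** For each pair $(k,r)$, rescale the example of Lemma 3.5 by $1/R_0$. The resulting sets have uniformly bounded diameters. Translate them along orthogonal directions so that their mutual distances are at least $1$ and their union $D$ is bounded. Define each mapping to be zero on the other pieces, which keeps it nonexpansive.

For $k\ge K$ and every $r$, any $K$-extension operator sends some two mappings at distance at most $1/(30kr)$ to mappings at distance at least $1/(720k\sqrt r)$. Let $r\to\infty$. ⋄

The operator $E_1$ need not preserve a Lipschitz constant smaller than one. The next theorem preserves every Lipschitz constant and so makes the results of [14, 15] quantitative. The device of adding a metric to the squared distance goes back to Minty [17].

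**Theorem 3.8** *There is a rule assigning to every bounded Lipschitz mapping $T:D\to H$ an extension $ET:H\to\overline{\operatorname{conv}}\,T(D)$ with the same Lipschitz constant, such that*

$$\|ES-ET\|_H\le11\sqrt{\max\{\|S\|_D,\|T\|_D\}\,\|S-T\|_D}.$$

**Proof.** Write $L_T$ for the Lipschitz constant of $T$, and put $s=\max\{\|S\|_D,\|T\|_D\}$ and $\delta=\|S-T\|_D$. Define the metric

$$\theta(S,T)=25\,\big\|\,\|S\|_DS-\|T\|_DT\,\big\|_D.$$

If $s=\|S\|_D$, then $\|S\|_DS-\|T\|_DT=s(S-T)+(s-\|T\|_D)T$. The last term has norm at most $s\delta$, and also at most $s^2-\|T\|_D^2\le\theta(S,T)/25$. It follows that

$$12s\delta\le\theta(S,T)\le50s\delta.\tag{10}$$

We first find extensions $\tilde T$ such that $\|\tilde T\|_H\le5\|T\|_D$ and

$$\|\tilde Sx-\tilde Ty\|^2\le\max\{L_S,L_T\}^2\|x-y\|^2+\theta(S,T)\tag{11}$$

for all $S,T,x,y$. These conditions are weakly closed in a product of balls. By Tychonoff's theorem, it suffices to satisfy them on a finite set $X\subset H$ for finitely many mappings $T_0=0,T_1,\dots,T_m$. Order these mappings by increasing Lipschitz constant, and put $\tilde T_0=0$.

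Suppose that $\tilde T_0,\dots,\tilde T_{j-1}$ are defined on $X$. First put $\tilde T_j=T_j$ on $X\cap D$. For $i<j$, $x\in X$ and $a\in X\cap D$, we have

$$\|\tilde T_ix-T_ja\|^2\le\|\tilde T_ix-T_ia\|^2+12s\delta,$$

where $s$ and $\delta$ refer to $T_i$ and $T_j$. By (10), condition (11) still holds.

Now add the other points $x\in X$ one at a time. List the values already defined as $u_p=\tilde T_{i_p}x_p$, and put

$$\rho_p^2=L_{T_j}^2\|x-x_p\|^2+\theta(T_j,T_{i_p}).$$

By (11), the ordering of the mappings and the triangle inequality,

$$\|u_p-u_q\|^2\le L_{T_j}^2\|x_p-x_q\|^2+\theta(T_j,T_{i_p})+\theta(T_j,T_{i_q}).$$

Also $\sum\lambda_p\lambda_q\|x_p-x_q\|^2\le2\sum\lambda_p\|x_p-x\|^2$ for every probability vector $\lambda$. So Lemma 2.2 supplies a value $\tilde T_jx$ satisfying (11). Comparison with $\tilde T_0x=0$ gives $\|\tilde T_jx\|\le5\|T_j\|_D$. This completes the induction.

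Finally, let $P_T$ be the metric projection onto $\overline{\operatorname{conv}}\,T(D)$, and put $ET=P_T\tilde T$. The convex hulls for $S$ and $T$ are within Hausdorff distance $\delta$. The variational inequalities for the two projections therefore give, for $\|w\|\le5s$,

$$\|P_Sw-P_Tw\|^2\le\delta\big(\|w-P_Sw\|+\|w-P_Tw\|\big)\le12s\delta.$$

Hence $\|ES-ET\|_H\le(\sqrt{50}+\sqrt{12})\sqrt{s\delta}\le11\sqrt{s\delta}$. ⋄

We now return to condition (1).

**Theorem 3.9** *Let $\{\delta_n\}$ be a summable sequence of nonnegative numbers. Call $\{T_n\}\subset\mathcal N(D)$ admissible if $\|T_{n+1}-T_n\|_D\le\delta_n$ for all $n$.*

*(a) If $\sum\sqrt{\delta_n}<\infty$ and $D$ is bounded, then $\sum\|E_1T_{n+1}-E_1T_n\|_H<\infty$ for every admissible family.*

*(b) If $\sum\sqrt{\delta_n}=\infty$ and $\dim H=\infty$, then some admissible family on a bounded set, with a common fixed point, has no nonexpansive extensions to $H$ satisfying (1).*

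*(c) For any $D$ and any $K>1$, every admissible family has $K$-Lipschitz extensions with $\|\tilde T_{n+1}-\tilde T_n\|_H\le K\delta_n/\sqrt{K^2-1}$.*

**Proof.** Part (a) follows from Theorem 3.2(a).

For (b), let $\varepsilon_n=\lambda\delta_n$, where $0<\lambda\le1/2$ and $\sum\varepsilon_n\le3/4$. Take an orthonormal system $a_1,a_2,\dots,e_1,e_2,\dots$. Put $D=\{\pm a_m:m\ge1\}$ and $v_n=\sum_{j<n}\sqrt{\varepsilon_j}\,e_j$, and define

$$T_n(\pm a_m)=v_m\pm\sqrt{1-\|v_m-v_n\|^2}\;a_m.$$

The vectors $T_n(\pm a_m)-v_n$ have norm one. For $m\ne m'$ their inner product is $\langle v_m-v_n,v_{m'}-v_n\rangle\ge0$. Thus $T_n$ is nonexpansive. Passing from $n$ to $n+1$ changes $\|v_m-v_n\|^2$ by $\pm\varepsilon_n$, so $\|T_{n+1}-T_n\|_D\le\varepsilon_n$.

Since $T_n(\pm a_n)=v_n\pm a_n$, every nonexpansive extension has $\tilde T_n0=v_n$. But $\sum\|v_{n+1}-v_n\|=\sum\sqrt{\varepsilon_n}=\infty$.

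To obtain a common fixed point, fix $p\in D$ and replace $T_n$ by $T_n-T_np+p$. This at most doubles the differences. It changes the forced values by a sequence of finite variation, so the divergence persists.

For (c) we add one dimension, as in [14]. Put $t_n=\sum_{j<n}\delta_j$ and $\kappa=K/\sqrt{K^2-1}$. Since $K^{-2}+\kappa^{-2}=1$,

$$\|T_na-T_mb\|\le\|a-b\|+|t_n-t_m|\le\sqrt{K^2\|a-b\|^2+\kappa^2|t_n-t_m|^2}.$$

So $(Ka,\kappa t_n)\mapsto T_na$ is well defined and nonexpansive on a subset of $H\oplus\mathbf R$. Extend it by Lemma 2.1. ⋄

Part (c) shows why Lemma 3.5 needs a family more complicated than a sequence. For nonexpansive extensions, on the other hand, the obstruction is present in every bounded open set whose closure is not convex.

**Theorem 3.10** *Let $\dim H\ge3$, and let $D\subset H$ be nonempty, bounded and open. The following are equivalent:*

*(a) every family in $\mathcal N(D)$ satisfying (1) has nonexpansive extensions to $H$ satisfying (1);*

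*(b) $\overline D$ is convex.*

*If (b) fails, there is a counterexample to (a) with a common fixed point and with $\|T_{n+1}-T_n\|_D=O(n^{-2})$.*

**Proof.** If (b) holds, extend each mapping to $\overline D$ by continuity and compose with the metric projection.

Suppose that (b) fails. After a translation, $0\notin\overline D$ and $0$ lies between two points of $D$. Since $D$ is open, there are linearly independent unit vectors $e_1,e_2$ such that each line $\mathbf Re_i$ meets $D$ on both sides of $0$. Let $P$ be the orthogonal projection onto their span, and let $e_3$ be a unit vector orthogonal to it. Choose $\varepsilon,M>0$ with $\varepsilon\le\|x\|\le M$ on $D$.

Take a smooth positive function $\psi$ on $[0,\infty)$ with $\psi(s)=s$ for $s\ge\varepsilon^2$, and put

$$q(x)=\frac{\|x\|^2-\langle x,e_1\rangle^2}{1-\langle e_2,e_1\rangle^2},\qquad h_1(x)=\frac{q(x)}{\psi(\|x\|^2)},\qquad h_2(x)=1+\frac{q(x)-\|x\|^2}{\psi(\|x\|^2)}.$$

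Then $h_1=h_2$ on $D$, while $h_1=0$ on $\mathbf Re_1$ and $h_2=1$ on $\mathbf Re_2$.

Fix $i\in\{1,2\}$. Write a point as $x=se_i+w$ and a direction as $\sigma e_i+\xi$, with $w,\xi\perp e_i$, and put $\alpha=\|w\|\,|\sigma|$. On the ball $\|x\|\le M$, the first two derivatives of $h_i$ are bounded, and $h_i$ is constant on $\mathbf Re_i$. Hence its directional derivative is at most $C(\alpha+\|\xi\|)$ in absolute value, for a constant $C$.

For constants $A_0,B_0>0$ and small $\tau>0$, define

$$S_{i,\tau}(x)=s(1-A_0\tau^2\|w\|^2)\,e_i+(1-B_0\tau^2)\,Pw+\tau h_i(x)\,e_3.$$

The three terms are orthogonal. If $\tau^2\max\{1,A_0M^2,B_0\}\le1$, the squared norm of the directional derivative on the ball is at most

$$\sigma^2+\|\xi\|^2-\tau^2\Big[(A_0-2C^2)\alpha^2-4A_0M\alpha\|\xi\|+(B_0-2C^2-4A_0^2M^4)\|\xi\|^2\Big].$$

Take $A_0=2C^2+1$, and then $B_0$ so large that the bracket is always nonnegative. Then $S_{i,\tau}$ is nonexpansive on the ball for all sufficiently small $\tau$, say $\tau\le\tau_0$.

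Let $T_n$ be the restriction to $D$ of $S_{i,\tau_0/n}$, where $i=1$ for odd $n$ and $i=2$ for even $n$. Uniformly on $D$,

$$T_n=P+\frac{\tau_0}n\,h_1e_3+O(n^{-2}).$$

Thus $\|T_{n+1}-T_n\|_D=O(n^{-2})$.

On $\mathbf Re_i$, the mapping $S_{i,\tau}$ is a translation. Hence every nonexpansive extension has $\tilde T_n0=0$ for odd $n$ and $\tilde T_n0=(\tau_0/n)e_3$ for even $n$. So (1) fails for $B=\{0\}$. A common fixed point is obtained as in the proof of Theorem 3.9(b). ⋄

**Remark 3.11** Theorems 3.9 and 3.10 concern the hypothesis (1) of scheme (2). Extension may create new fixed points, so any hypothesis on fixed point sets must be checked separately for the extended family. In finite dimensions, Theorem 3.6 is sharp for each fixed $K>1$, but we have not determined the optimal dependence on $K$.
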